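\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\hY}{\hat Y}
\newcommand{\hDelta}{\widehat{\Delta}}
\newcommand{\hp}{\widehat{p}}

\begin{document}

\title{{\bf On Multilabel Classification with Partial Feedback:\\
A Short Proof of the Regret Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(T^{1/2}\log T)$ regret bound of
Gentile and Orabona for multilabel classification with partial feedback. The
algorithm, its confidence widths and the assumptions are unchanged. We show that the
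exponentiated estimation error, normalized by a determinant, does not increase in
expectation. Markov's inequality then suffices, and no martingale tail inequality is
needed. We also correct the dependence on the loss parameter $a$. The original bound
holds for each fixed $a$, but a matching lower bound shows that its factor $1-a$ must
be cancelled by the hidden constant.
\end{abstract}

\section{Introduction}
Think of a news site that shows each visitor a short list of headlines. The site
finds out which of them were clicked, but learns nothing about the stories it left
out. To improve, it has to display some stories it is unsure about, and so it needs
a reliable measure of its own uncertainty.

Gentile and Orabona \cite{go12} cast problems of this kind as online multilabel
classification with partial feedback.\footnote{Statement numbers and all comments on
\cite{go12} refer to Version 3 of the arXiv paper. The journal version is \cite{go14}.}
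Their algorithm trains one generalized linear predictor per label by a second-order
update, and selects labels by upper confidence bounds. Their main result (Theorem 2
there) bounds its regret after $T$ rounds by $O(T^{1/2}\log T)$, even when the
contexts come from an adaptive adversary. Most of the work lies in showing that the
confidence bounds are valid. In this paper we reduce that work to a calculation about
a single round.

\subsection{Related work}
The proof in \cite{go12}, which builds on \cite{dgs10,cg11}, passes through a
surrogate loss. An inequality from the analysis of the Online Newton Step \cite{hka07}
bounds the estimation error in terms of a sum of surrogate loss differences. A
separate lemma bounds the variance of each difference by its mean. The sum is then
controlled by a Freedman-type inequality with a random variance term \cite{kt08}, and
that term is finally eliminated.

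Later analyses of similar updates also add up the noise and then apply a martingale
tail bound. The closest to ours is that of Zhang, Yang, Jin and Zhou \cite{zyjz15} for
the logistic model. Their recursion for the error already has a linear noise term and
a negative square, as does (\ref{e:drift}) below. They treat the noise by Bernstein's
inequality for martingales and a peeling argument. Jun et al.\ \cite{jbnw17} extend to
generalized linear models the online-to-confidence-set conversion of \cite{ayps12},
which rests on a self-normalized tail inequality. Xue et al.\ \cite{xue26} apply that
inequality to the noise term of a Newton recursion. Sharper confidence sets are
obtained in \cite{zxzs25} through mix losses, for a different update and under a
self-concordance assumption.

The ingredients of our argument are classical. Tracking the estimation error in the
norm of the design matrix is standard for least squares \cite{lw82,dhk08}, and the
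expansion we use is that of \cite{hka07}. An exponentiated quadratic form over the
square root of a determinant is what the method of mixtures produces for least
squares \cite{dls09,ayps11}. That method uses a closed form for the estimator, which
the projected nonlinear update considered here lacks. Cancelling linear noise against
a negative square is the ``offset'' idea of \cite{rs14}, and bounding an exponential
moment by induction is familiar from stochastic gradient descent \cite{hlpr19,lnnen23}.
The passage from confidence bounds to regret is the usual optimism argument
\cite{dhk08,ayps11,go12}.

\subsection{Our results}
Our observation is that, for the update of \cite{go12} and a suitable constant $\sigma$,
the process
\[
\frac{1}{\sqrt{\det A_t}}\,
\exp\left(\frac{(\bw_{t+1}-\bu)^\top A_t\,(\bw_{t+1}-\bu)}{2\sigma^2}\right)
\]
is itself a supermartingale. Here $\bw_{t+1}$ is the current estimate of the parameter
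$\bu$ of a label, and $A_t$ is the design matrix of that label. Checking this takes
the expansion of a square and the inequality $\cosh y\le e^{y^2/2}$. The surrogate loss
differences, the variance lemma and the Freedman-type inequality all drop out, and no
peeling, mixture or self-normalized bound takes their place.

This proves Theorem 2 of \cite{go12} with explicit constants. One point in that
statement needs care. It displays a factor $1-a$, where $a\in[0,1]$ is a constant of
the loss. We prove the statement for every fixed $a$, and we show that it is false if
the $O(\cdot)$ is read as uniform in $a$. Our dependence on $a$ is the best possible
for this algorithm, up to an absolute constant.

\subsection{Structure of the paper}
Section \ref{s:model} sets up the model. Section \ref{s:alg} recalls the algorithm and
states the upper and lower bounds. The proofs are in Section \ref{s:tech}, and
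Section \ref{s:concl} concludes.

\section{Model and preliminaries}\label{s:model}
In round $t$, an adversary who may use the whole past picks a unit vector
$\bx_t\in\R^d$. The learner outputs an ordered subset $\hY_t$ of $[K]=\{1,\ldots,K\}$.
A random set $Y_t\subseteq[K]$ is then drawn, and the learner sees only $Y_t\cap\hY_t$.
Fix $a\in[0,1]$ and costs $1\ge c(1,s)\ge\cdots\ge c(s,s)\ge0$ for $s\in[K]$. The loss
of an ordered subset $Y$, in which label $i$ has position $j_i$, is
\[
\ell_{a,c}(Y_t,Y)=a\,|Y_t\setminus Y|+(1-a)\sum_{i\in Y\setminus Y_t}c(j_i,|Y|).
\]

Write $\Pr_t$ and $\E_t$ for conditioning on $\bx_t$ and all earlier rounds. Let
$D=[-R,R]$ with $R>0$, let $L:D\to[0,\infty)$ be convex, nonincreasing and $C^2$, and
put $g=-L'$. The model posits vectors $\bu_1,\ldots,\bu_K\in\R^d$ such that the margins
$\Delta_{i,t}=\bu_i^\top\bx_t$ lie in $D$ and
\begin{equation}\label{e:model}
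p_{i,t}:=\Pr_t(i\in Y_t)=p(\Delta_{i,t}),\qquad
p(\Delta)=\frac{g(-\Delta)}{g(\Delta)+g(-\Delta)}.
\end{equation}
The labels may depend on one another in any way. With $p_t=(p_{1,t},\ldots,p_{K,t})$,
linearity of expectation gives $\E_t[\ell_{a,c}(Y_t,Y)]=a\sum_i p_{i,t}+F(Y,p_t)$, where
\begin{equation}\label{e:F}
F(Y,\pi)=\sum_{i\in Y}\Bigl((1-a)\,c(j_i,|Y|)-\bigl(a+(1-a)\,c(j_i,|Y|)\bigr)\,\pi_i\Bigr).
\end{equation}
Note that $F(Y,\cdot)$ is affine, with all slopes in $[-1,0]$. If $Y_t^*$ minimizes
$F(\cdot,p_t)$ over ordered subsets, the cumulative regret is
\[
R_T=\sum_{t=1}^T\E_t\bigl[\ell_{a,c}(Y_t,\hY_t)-\ell_{a,c}(Y_t,Y_t^*)\bigr]
=\sum_{t=1}^T\bigl(F(\hY_t,p_t)-F(Y^*_t,p_t)\bigr).
\]
We write $[y]_D$ for the point of $D$ nearest to $y$, and $\|\bv\|_A^2=\bv^\top A\bv$.

\section{Algorithm and regret bounds}\label{s:alg}
Figure \ref{f:alg} restates the algorithm of \cite{go12}.\footnote{There, Step 3
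minimizes $F/(1-a)$. Using $F$ changes nothing for $a<1$, and gives the step a meaning
for $a=1$.} It has a confidence parameter $\delta\in(0,1]$. In terms of the constants
$U$, $c'_L$, $c''_L$ of Theorem \ref{t:main}, put $\sigma=\sqrt{c'_L}/c''_L$ and
\[
C_t=U^2+\sigma^2d\,\ln\Bigl(1+\frac{t-1}{d}\Bigr)
+12\Bigl(\sigma^2+\frac{3L(-R)}{c''_L}\Bigr)\ln\frac{K(t+4)}{\delta}.
\]

\begin{figure}[t]
\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
{\bf Initialization:} $A_{i,0}=I$ and $\bw_{i,1}=0$ for $i\in[K]$.\\[1mm]
{\bf For} $t=1,2,\ldots$:
\begin{enumerate}
\item Receive $\bx_t$. For $i\in[K]$, let $q_{i,t}=\bx_t^\top A_{i,t-1}^{-1}\bx_t$ and
$\hDelta_{i,t}=[\bw_{i,t}^\top\bx_t]_D$.
\item For $i\in[K]$, project, so that $\bx_t^\top\bw'_{i,t}=\hDelta_{i,t}$:
\[
\bw'_{i,t}=\bw_{i,t}-\mu_{i,t}\,A_{i,t-1}^{-1}\bx_t,\qquad
\mu_{i,t}=(\bw_{i,t}^\top\bx_t-\hDelta_{i,t})/q_{i,t}.
\]
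\item Output an ordered subset $\hY_t$ minimizing $F(\cdot,\hp_t)$, with ties broken by
any fixed rule, where
\[
\hp_{i,t}=p\bigl([\hDelta_{i,t}+\epsilon_{i,t}]_D\bigr),\qquad
\epsilon_{i,t}=\sqrt{C_t\,q_{i,t}}.
\]
\item Observe $Y_t\cap\hY_t$. For $i\in\hY_t$, let $s_{i,t}=1$ if $i\in Y_t$, and
$s_{i,t}=-1$ if not.
\item For $i\in\hY_t$, let $\gamma_{i,t}=s_{i,t}\,g(s_{i,t}\hDelta_{i,t})/c''_L$ and update
\[
A_{i,t}=A_{i,t-1}+\bx_t\bx_t^\top,\qquad
\bw_{i,t+1}=\bw'_{i,t}+\gamma_{i,t}\,A_{i,t}^{-1}\bx_t.
\]
For $i\notin\hY_t$, let $A_{i,t}=A_{i,t-1}$ and $\bw_{i,t+1}=\bw'_{i,t}$.
\end{enumerate}
\end{minipage}}
\end{center}
\caption{\label{f:alg}The algorithm of Gentile and Orabona.}
\end{figure}

\begin{theorem}\label{t:main}
In the model of Section \ref{s:model}, suppose that $\|\bu_i\|\le U$ for all $i$, and
that positive constants $c_L$, $c'_L$, $c''_L$ satisfy, for all $\Delta\in D$,
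\begin{enumerate}
\item[i.] $\frac{L'(\Delta)L''(-\Delta)+L''(\Delta)L'(-\Delta)}{(L'(\Delta)+L'(-\Delta))^2}\ge-c_L$,
\item[ii.] $(L'(\Delta))^2\le c'_L$,
\item[iii.] $L''(\Delta)\ge c''_L$.
\end{enumerate}
Then, with probability at least $1-\delta$, the algorithm in Figure \ref{f:alg}
satisfies, for all $T\ge1$ at once,
\begin{equation}\label{e:main}
R_T\le 2\,c_L\,K\sqrt{2\,T\,C_T\,d\,\ln\Bigl(1+\frac Td\Bigr)},
\end{equation}
and moreover $R_T=0$ if $a=1$.
\end{theorem}

In particular, for every fixed $a\in[0,1]$ we obtain the conclusion of Theorem 2 of
\cite{go12},
\begin{equation}\label{e:orig}
R_T=O\left((1-a)\,c_L\,K\sqrt{T\,C\,d\,\ln\Bigl(1+\frac Td\Bigr)}\right),
\end{equation}
where $C=C_T$ is of the order stated there. For $a<1$ the hidden constant is
$2\sqrt2/(1-a)$, which is below $6$ when $a\le1/2$. The next result shows that this
dependence on $a$ cannot be avoided. It plays no part in the proof of
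Theorem \ref{t:main}.

\begin{theorem}\label{t:lower}
Take $K=1$, $d=3$, $c(1,1)=1$, $R=U=1$ and $L(\Delta)=(1-\Delta)^2/2$, with $c_L=1/2$,
$c'_L=4$ and $c''_L=1$. For all $a,\delta\in(0,1)$ and all large enough $T$, there are
unit vectors $\bu_1,\bx_1,\ldots,\bx_T$ for which the algorithm in Figure \ref{f:alg}
has $R_T\ge\frac12\sqrt T\ln T$ with probability at least $1-\delta$.
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{t:lower}, the right side of (\ref{e:main}) is below
$30\sqrt T\ln T$ for large $T$. Taking $\delta<1/2$, we see that the hidden constant in
(\ref{e:orig}) must be of order $1/(1-a)$. The factor $1-a$ enters \cite{go12} in the
proof of Lemma 8, where a coefficient $\frac{a}{1-a}+c$ is replaced by $c$ when two sums
are subtracted.
\end{remark}

\begin{remark}
Our proof never uses the values of $L$, only its derivatives. It shows that
Theorem \ref{t:main} also holds when $C_t$ is replaced, in the algorithm and in the
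bound, by the smaller quantity $B_t$ of Lemma \ref{l:conf}, which does not involve $L(-R)$.
\end{remark}

\section{Technical details}\label{s:tech}
We use three elementary facts. First, the identity
$\det(A\pm\bx\bx^\top)=(1\pm\bx^\top A^{-1}\bx)\det A$ gives, for $i\in\hY_t$,
\begin{equation}\label{e:det}
\ln\frac{\det A_{i,t}}{\det A_{i,t-1}}=\ln(1+q_{i,t})
=-\ln\bigl(1-\bx_t^\top A_{i,t}^{-1}\bx_t\bigr)\ge\bx_t^\top A_{i,t}^{-1}\bx_t.
\end{equation}
Second, the eigenvalues of $A_{i,t}$ sum to at most $d+t$, so by the AM--GM inequality
\begin{equation}\label{e:trace}
\ln\det A_{i,t}\le d\,\ln(1+t/d).
\end{equation}
Third, if $\E[\eta]=0$ and $|\eta|\le\sigma$, then for every real $\lambda$
\begin{equation}\label{e:cosh}
\E[e^{\lambda\eta}]\le\cosh(\lambda\sigma)\le e^{\lambda^2\sigma^2/2}.
\end{equation}
This is the easy case of Hoeffding's lemma: bound $e^{\lambda\eta}$ by its chord over
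$[-\sigma,\sigma]$, then compare Taylor coefficients.

Our only lemma says that the confidence widths are valid.

\begin{lemma}\label{l:conf}
Under the assumptions of Theorem \ref{t:main}, with probability at least $1-\delta$ we
have $(\hDelta_{i,t}-\Delta_{i,t})^2\le B_t\,q_{i,t}$ for all $i\in[K]$ and $t\ge1$, where
\[
B_t=U^2+\sigma^2d\,\ln\Bigl(1+\frac{t-1}{d}\Bigr)+4\sigma^2\ln\frac{K(t+4)}{\delta}\ \le\ C_t.
\]
\end{lemma}

\begin{proof}
Fix a label $i$, omit it from the notation, and define
\[
\Phi_t=\|\bw_{t+1}-\bu\|_{A_t}^2-\sigma^2\ln\det A_t,\qquad\mbox{so that }\Phi_0\le U^2.
\]
We claim that
\begin{equation}\label{e:super}
\E_t\bigl[e^{\Phi_t/(2\sigma^2)}\bigr]\le e^{\Phi_{t-1}/(2\sigma^2)}.
\end{equation}
Put $\bv=\bw'_t-\bu$ and $z=\bx_t^\top\bv=\hDelta_t-\Delta_t$. These, like $\hY_t$, are
constant under $\E_t$. If $\mu_t>0$ then $\hDelta_t=R$, and if $\mu_t<0$ then
$\hDelta_t=-R$. Hence $\mu_tz\ge0$, and
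\begin{equation}\label{e:proj}
\|\bw_t-\bu\|_{A_{t-1}}^2=\|\bv\|_{A_{t-1}}^2+2\mu_tz+\mu_t^2q_t\ge\|\bv\|_{A_{t-1}}^2.
\end{equation}
If $i\notin\hY_t$, this says that $\Phi_t\le\Phi_{t-1}$, so (\ref{e:super}) holds. If
$i\in\hY_t$, the same expansion gives
\begin{equation}\label{e:step}
\|\bw_{t+1}-\bu\|_{A_t}^2
=\|\bv\|_{A_{t-1}}^2+z^2+2\gamma_tz+\gamma_t^2\,\bx_t^\top A_t^{-1}\bx_t.
\end{equation}
Here $\gamma_t=h(\hDelta_t)$, where $h(y)=s_t\,g(s_ty)/c''_L$. On $D$ we have
$|h|\le\sigma$ by (ii) and $h'\le-1$ by (iii). Thus $\gamma_t^2\le\sigma^2$ and, with
$\eta=h(\Delta_t)$, also $\gamma_tz\le\eta z-z^2$. Inserting these bounds,
(\ref{e:det}) and (\ref{e:proj}) into (\ref{e:step}) yields
\begin{equation}\label{e:drift}
\Phi_t-\Phi_{t-1}\le2\eta z-z^2.
\end{equation}
By (\ref{e:model}),
$c''_L\,\E_t[\eta]=p(\Delta_t)\,g(\Delta_t)-(1-p(\Delta_t))\,g(-\Delta_t)=0$. So
(\ref{e:cosh}) with $\lambda=z/\sigma^2$ gives
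$\E_t[e^{(2\eta z-z^2)/(2\sigma^2)}]\le1$, which proves (\ref{e:super}).

By induction, $\E[e^{(\Phi_{t-1}-U^2)/(2\sigma^2)}]\le1$ for all $t\ge1$. By Markov's
inequality,
\[
\Phi_{t-1}\le U^2+2\sigma^2\ln\frac{Kt(t+1)}{\delta}\le U^2+4\sigma^2\ln\frac{K(t+4)}{\delta}
\]
except with probability at most $\frac{\delta}{Kt(t+1)}$. These failure bounds sum to
$\delta$ over all $i$ and $t$. When no failure occurs, the Cauchy--Schwarz inequality,
(\ref{e:proj}) and (\ref{e:trace}) give
\[
z^2\le q_t\,\|\bv\|_{A_{t-1}}^2\le q_t\,\bigl(\Phi_{t-1}+\sigma^2\ln\det A_{t-1}\bigr)
\le q_t\,B_t.\qedhere
\]
\end{proof}

The regret bound now follows from optimism.

\begin{proof}[Proof of Theorem \ref{t:main}]
Work on the event of Lemma \ref{l:conf}, where
$\Delta_{i,t}\le[\hDelta_{i,t}+\epsilon_{i,t}]_D\le\Delta_{i,t}+2\epsilon_{i,t}$. The
left side of (i) equals $-p'(\Delta)$, and it is nonpositive because $L'\le0\le L''$.
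Thus $0\le p'\le c_L$, and
\[
0\le\hp_{i,t}-p_{i,t}\le2\,c_L\,\epsilon_{i,t}.
\]
Since $\hY_t$ minimizes $F(\cdot,\hp_t)$ and the slopes of $F$ lie in $[-1,0]$, we have
$F(\hY_t,\hp_t)\le F(Y^*_t,\hp_t)\le F(Y^*_t,p_t)$, and so
\[
R_T\le\sum_{t=1}^T\bigl(F(\hY_t,p_t)-F(\hY_t,\hp_t)\bigr)
\le2\,c_L\sqrt{C_T}\,\sum_{t=1}^T\sum_{i\in\hY_t}\sqrt{q_{i,t}}.
\]
As $A_{i,t-1}\succeq I$, we have $q_{i,t}\le1$, hence $q_{i,t}\le2\ln(1+q_{i,t})$. For
each label $i$, the Cauchy--Schwarz inequality, (\ref{e:det}) and (\ref{e:trace})
therefore give
\[
\sum_{t\le T\,:\,i\in\hY_t}\sqrt{q_{i,t}}\le\sqrt{2\,T\ln\det A_{i,T}}
\le\sqrt{2\,T\,d\,\ln(1+T/d)}.
\]
Summing over $i$ proves (\ref{e:main}). If $a=1$, then $F(Y,\pi)=-\sum_{i\in Y}\pi_i$.
So $\hY_t$ contains every label with $\hp_{i,t}>0$, hence every label with $p_{i,t}>0$,
and $R_T=0$.
\end{proof}

It remains to prove the lower bound. We keep the confidence width large by letting one
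coordinate of the contexts grow geometrically, a device taken from \cite{lwz19}.

\begin{proof}[Proof of Theorem \ref{t:lower}]
Omit the label index. Here $p(\Delta)=(1+\Delta)/2$, $F(\emptyset,\pi)=0$ and
$F(\{1\},\pi)=1-a-\pi$. Set
\[
\beta=\frac{\ln T}{\sqrt T},\qquad\rho=\frac{\ln T}{2T},\qquad\Delta=1-2a-2\beta.
\]
Let $\bu=(1,0,0)^\top$. Let $\bx_t$ have first coordinate $\Delta$, second coordinate
$\sqrt{\rho(1+\rho)^{t-1}}$, and a third coordinate that makes it a unit vector. This is
possible for large $T$, since $\rho(1+\rho)^{t-1}\le\rho\sqrt T\to0$ while
$1-\Delta^2\to4a(1-a)>0$. Now $p_t=1-a-\beta$, so a round has regret $\beta$ if the
label is output, and $0$ otherwise.

Whatever the algorithm does, the second diagonal entry of $A_{t-1}$ is at most
$1+\sum_{k=1}^{t-1}\rho(1+\rho)^{k-1}=(1+\rho)^{t-1}$. By the Cauchy--Schwarz
inequality, the squared second coordinate of $\bx_t$ is at most $q_t$ times this entry.
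Hence $q_t\ge\rho$.

Put $\Lambda_t=\ln\frac{t+4}{\delta}\ge1$. Since $\sigma^2=4$ and $L(-R)=2$, we have
$B_t\le(1+12+16)\Lambda_t$ and $C_t\ge120\Lambda_t$. So $B_t\le C_t/4$, and
$\hDelta_t\ge\Delta-\epsilon_t/2$ on the event of Lemma \ref{l:conf}. For $t\ge\sqrt T$
we also have $\epsilon_t^2\ge120\Lambda_t\rho\ge30\beta^2$, and therefore
\[
\hDelta_t+\epsilon_t\ge\Delta+\epsilon_t/2>\Delta+2\beta=1-2a.
\]
Since $1-2a$ is interior to $D$, this gives $\hp_t>p(1-2a)=1-a$, and the label is
output. Thus $R_T\ge(T-\sqrt T)\beta\ge\frac12\sqrt T\ln T$.
\end{proof}

\section{Conclusions}\label{s:concl}
The regret bound of Gentile and Orabona follows from the one-round inequality
(\ref{e:drift}), Markov's inequality and optimism. Of the multilabel loss, the proof of
(\ref{e:main}) uses only that $F$ is affine with slopes in $[-1,0]$, so it applies
unchanged to other losses with that property. We have not revisited the ranking loss of
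\cite{go12}. Theorem \ref{t:lower} concerns the algorithm of Figure \ref{f:alg} only,
and leaves open how much can be gained for $a$ close to $1$ by confidence widths that
adapt to the variance of the labels.

\end{document}
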